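# Stochastic Complexity and Non-degenerate Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Newton diagram gives the stochastic complexity of a singular learning machine once its Kullback information is written in non-degenerate coordinates. In this paper, we ask when such coordinates exist. We prove, in every dimension and without assuming an isolated singularity, that any obstruction appears at a finite order and that the non-degenerate diagram is unique. For polynomial machines this yields an algorithm which always stops, and which either finds the coordinates or shows that there are none. We then consider generic machines with $d$ parameters and $M+1$ outcomes. Completing squares succeeds at every parameter exactly when $4d\le 3M+4$, non-degenerate coordinates exist at every parameter exactly when $6d\le 5M+7$, and some Newton diagram gives the local learning coefficient at every parameter exactly when $7d\le 6M+13$.

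## 1. Introduction

The stochastic complexity of a singular learning machine is governed by the singularities of its Kullback information [21]. If this function is non-degenerate, the leading coefficient can be read from the Newton diagram [14], [20]. Non-degeneracy, however, is a property of the coordinates as well as of the function.

Yamazaki, Aoyagi and Watanabe [22], [23] proposed to change the coordinates by completing squares. For a two-component binomial mixture they obtained the coefficient $3/4$ in this way. They also observed in [22] that the procedure can stop at a degenerate function, and left open which functions it covers and whether a more general procedure exists. We study the question behind theirs: if *every* analytic change of coordinates is allowed, which Kullback informations can be made non-degenerate, and how can we tell?

The closest earlier results restrict either the dimension or the coordinate changes. For isolated complex plane curve singularities, Böhm, Marais and Pfister construct non-degenerate coordinates when they exist [4]. In two real variables, some Newton diagram always gives the learning coefficient [16], [20], and this was recently made effective [18]; in three variables the statement is false [20]. Hidden binomial or toric structure of an ideal can be detected under linear changes, or under an algebraic group of changes [10], [12]. Kamimoto proves the existence of non-degenerate coordinates for several classes of real hypersurfaces in $\mathbb C^n$ [11]. In our problem the group of changes is infinite-dimensional, and the true parameters are usually not isolated, so finite determinacy is unavailable.

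We give a criterion and a decision procedure valid in all dimensions (Theorems 3 and 4). We also find the exact ranges of dimensions in which the method works for generic machines (Theorem 5). The form of the latter question is borrowed from Mather's nice dimensions for stable maps [15]. As far as we know, these three theorems are new.

## 2. Stochastic Complexity and Local Learning Coefficient

In this section, we recall the facts from learning theory that we use.

Let $p(\omega|w)$ be a learning machine with parameter $w\in W\subset\mathbb R^d$ and prior $\varphi(w)$. The samples $X_1,\dots,X_n$ are drawn independently from a true distribution $q(\omega)$ contained in the model. The Kullback information and the average stochastic complexity are

$$H(w)=\int q(\omega)\log\frac{q(\omega)}{p(\omega|w)}\,d\omega,\qquad F(n)=-E\Big[\log\int\prod_{i=1}^n\frac{p(X_i|w)}{q(X_i)}\,\varphi(w)\,dw\Big].$$

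Move a zero of $H$ to the origin. The *local learning coefficient* is

$$\lambda(H)=\sup\{\sigma;\ H^{-\sigma}\text{ is integrable near }0\}.$$

Then $-\lambda(H)$ is the largest pole of the local zeta function, and we denote its order by $m(H)$.

Suppose that the true parameters are interior points at which $\varphi$ is smooth and positive. Under the conditions of [21],

$$F(n)=\lambda\log n-(m-1)\log\log n+O(1),\tag{1}$$

where $\lambda$ is the smallest local coefficient and $m$ is the largest order that occurs with it. These conditions hold for an analytic machine on a closed ball with finitely many outcomes of positive probability.

We write $f\lesssim g$ if $|f|\le C|g|$ near the origin for a constant $C$, and $f\asymp g$ if also $g\lesssim f$. The local pair depends only on the class of $H$ under $\asymp$. For separate variables $s\in\mathbb R^r$ and $z$, it is known [14], [21] that

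$$\lambda(|s|^2+G(z))=r/2+\lambda(G),\qquad m(|s|^2+G(z))=m(G).\tag{2}$$

## 3. Newton Diagram and Non-degeneracy

In this section, we express non-degeneracy as a property of an ideal.

Let $\mathcal O$ be the ring of analytic germs at $0\in R^d$, where $R=\mathbb R$. For Theorem 4 we also need a second case, in which $R$ is any real closed field and $\mathcal O$ is the ring of Nash germs, that is, of algebraic power series [3, Ch. 8]. In both cases $\mathcal O$ is an excellent Henselian regular local ring, with maximal ideal $\mathfrak m$ and completion $\hat{\mathcal O}=R[[w]]$.

*Coordinates* are generators $x=(x_1,\dots,x_d)$ of $\mathfrak m$. We call $H\in\mathfrak m$ *admissible* if $H\ne0$ and $H\ge0$ near the origin.

**Definition 1** *The Newton diagram $\Gamma_x(f)$ of $f=\sum c_vx^v$ is the convex hull of $\{v;\ c_v\neq0\}+\mathbb R_{\ge0}^d$. For $a\in\mathbb R^d_{\ge0}$, put $l_f(a)=\min_{v\in\Gamma_x(f)}\langle a,v\rangle$. For $a\in\mathbb Z^d_{>0}$, the face polynomial $f_a$ is the sum of the terms with $\langle a,v\rangle=l_f(a)$.*

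**Definition 2** *$H$ is non-degenerate in $x$ if no face polynomial has a critical point with $x_1\cdots x_d\neq0$. The Newton value of $H$ in $x$ is*

$$\nu_x(H)=\min\{a_1+\dots+a_d;\ a\in\mathbb R^d_{\ge0},\ l_H(a)\ge1\}.$$

The following theorem is known [14], [16, Theorem 5], [20].

**Theorem 1** *Let $H$ be analytic and admissible. Then $\lambda(H)\le\nu_x(H)$ in all coordinates. If $H$ is non-degenerate in $x$, equality holds, and $m(H)$ is the codimension of the smallest face containing the point where the diagonal enters $\Gamma_x(H)$. If $d\le2$, equality holds in some coordinates.*

An *arc* is an element $\gamma\in(tR[[t]])^d$. Put

$$I(H)=\{f\in\mathcal O;\ \operatorname{ord}f(\gamma)\ge\operatorname{ord}H(\gamma)\text{ for all arcs }\gamma\},$$

and define $\hat I(H)\subset\hat{\mathcal O}$ by the same condition. A violation of this condition survives any change of $\gamma$ of sufficiently high order. It is therefore enough to test polynomial arcs, or arcs not contained in a given hypersurface.

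The ideal $I(H)$ is the real integral closure of $(H)$ [8], and

$$f\in I(H)\iff f\lesssim H.$$

Indeed, $f\lesssim H$ gives the inequality of orders on polynomial arcs. If $f\lesssim H$ fails, the curve selection lemma applied to $\{(w,\eta);\ \eta^2f^2>H^2\}$ at the origin gives a violating arc.

The next lemma is a real form of a standard fact; compare [14].

**Lemma 1** *Let $H$ be admissible, let $\Gamma=\Gamma_x(H)$, and let $I_\Gamma$ be the ideal generated by the monomials $x^v$ with $v\in\Gamma$. Every $f\in I(H)$ satisfies $\Gamma_x(f)\subset\Gamma$, so $I(H)\subset I_\Gamma$. The following are equivalent.*

*(i) $H$ is non-degenerate in $x$.*

*(ii) $I(H)=I_\Gamma$.*

*(iii) $H\asymp\sum_{v\in V}|x^v|$ for a finite set $V\subset\mathbb Z_{\ge0}^d$.*

*In (iii) we may take for $V$ the vertices of $\Gamma$, whose entries are even.*

(Proof of Lemma 1) On the arc $x_i=\zeta_it^{a_i}$ with generic $\zeta$, the order of $f$ is $l_f(a)$. Hence $f\in I(H)$ implies $l_f\ge l_H$, which is the first claim.

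Each $H_a$ is non-negative, being a limit of rescalings of $H$. Thus the vertices have even entries. By Euler's identity, the critical points of $H_a$ are exactly its zeros.

Assume (i). On an arc with leading terms $\zeta_it^{a_i}$, all $\zeta_i\ne0$, the order of $H$ is $l_H(a)$, which is at most $\langle a,v\rangle$ for $v\in\Gamma$. This gives (ii).

Assume (ii). The vertex monomials are $\lesssim H$. Their sum bounds every generator of $I_\Gamma$, by the inequality of arithmetic and geometric means, and hence bounds $H$. This gives (iii).

Assume (iii). The order of $H$ on the arc $\zeta_it^{a_i}$ is the same for all $\zeta$ with non-zero entries. It therefore equals $l_H(a)$, and $H_a(\zeta)\neq0$. This gives (i). **(End of Proof)**

In particular, the diagram and its non-degeneracy depend only on the class of $H$ under $\asymp$.

**Example 1** *Let $H=(w_2^2-w_1^j)^2$ with $j\ge3$ odd. By (iii), the zero set of a non-degenerate function is a union of coordinate subspaces. The zero set of $H$ is a cusp, so $H$ is degenerate in all coordinates. Nevertheless $H+|w|^{2j}\asymp w_2^4+w_1^{2j}$ is non-degenerate. An obstruction can thus be hidden up to an arbitrarily high order.*

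## 4. Main Results

In this section, we characterize the existence of non-degenerate coordinates, derive the algorithm, and then treat generic machines.

### 4.1. Uniqueness and Existence

We first show that a non-degenerate diagram is the smallest diagram of $H$. The uniqueness part parallels the known fact that a monomial algebra determines its monomial ideal up to renumbering [5].

**Theorem 2** *Let an admissible $H$ be non-degenerate in $x$. Let $y$ be any coordinates, numbered so that $\partial x_i/\partial y_i(0)\ne0$ for all $i$. Then $\Gamma_x(H)\subset\Gamma_y(H)$, with equality if and only if $H$ is non-degenerate in $y$.*

(Proof of Theorem 2) Such a numbering exists because the Jacobian determinant is non-zero. Let $v$ be a vertex of $\Gamma_x(H)$, so that $x^v\in I(H)$. Computing $l$ in the coordinates $y$, we have

$$l_H(a)\le l_{x^v}(a)=\sum_i v_i\,l_{x_i}(a)\le\langle a,v\rangle$$

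for every $a$. Hence $v\in\Gamma_y(H)$.

If $H$ is also non-degenerate in $y$, symmetry gives $\tau\Gamma_y\subset\Gamma_x\subset\Gamma_y$ for a permutation $\tau$. Since $\tau$ has finite order, these are equalities.

Conversely, let both diagrams equal $\Gamma$, and let $J$ be generated by the monomials $y^v$, $v\in\Gamma$. The automorphism $\phi:y_i\mapsto x_i$ of $\mathcal O$ satisfies $\phi J=I(H)\subset J$. The chain $J\subset\phi^{-1}J\subset\phi^{-2}J\subset\cdots$ stabilizes, so $\phi J=J$. Lemma 1 (ii) now applies in $y$. **(End of Proof)**

Put $H_N=H+|w|^{2N}$. Its class under $\asymp$ depends only on the Taylor polynomial of $H$ of degree $2N$.

**Theorem 3** *For an admissible $H$, the following are equivalent.*

*(a) $H$ is non-degenerate in some coordinates in $\mathcal O$.*

*(b) For every $N\ge1$, $H_N$ is non-degenerate in some coordinates which are polynomials of degree at most $2N$.*

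*In the analytic case they are also equivalent to the following.*

*(c) There is an analytic vector field $\xi$ with $\xi(0)=0$ and $\xi H\lesssim H$, whose linear part has positive eigenvalues that are linearly independent over $\mathbb Q$.*

No compatibility between the coordinates for different $N$ is assumed in (b). Condition (c) follows the idea of detecting a torus action through its Lie algebra, used for linear changes in [10]. The proof rests on the next lemma.

**Lemma 2** *For each $j$, we have $I(H_N)\subset I(H)+\mathfrak m^j$ for all large $N$.*

(Proof of Lemma 2) We first prove

$$\hat I(H)=I(H)\hat{\mathcal O}.\tag{3}$$

We use resolution of singularities for excellent schemes in characteristic zero [9], [19]. It gives a regular scheme $Y$ and a projective birational morphism $Y\to\operatorname{Spec}\mathcal O$, which is an isomorphism over $\{H\neq0\}$, such that the divisor $\sum\mu_iE_i$ of $H$ has strict normal crossings.

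The map $\mathcal O\to\hat{\mathcal O}$ is regular, so the base change $\hat Y$ has the same properties. It also has the same closed fibre. Each $E_i$ is connected and proper over a Henselian local ring, so its closed fibre is connected. Its base change $\hat E_i$ is therefore connected and regular, and hence irreducible.

Let $E=\sum\mu_iE_i$, where the sum is restricted to the $E_i$ that contain an $R$-rational point of the closed fibre. We claim that

$$I(H)=H^0(Y,\mathcal O_Y(-E)).$$

Let $f$ belong to the right side. An arc with $H(\gamma)\ne0$ lifts to $Y$ by properness, and the lift is centered at a rational point of the closed fibre. At that point $f/H$ is regular, so $\operatorname{ord}f(\gamma)\ge\operatorname{ord}H(\gamma)$. Thus $f\in I(H)$.

Conversely, let $f\in I(H)$, and take a rational point of the closed fibre on $E_i$. Its completed local ring is a power series ring $R[[u]]$, in which $H$ is a unit times a monomial. Arcs in $u$ project to arcs in $w$. Testing generic monomial arcs as in Lemma 1 shows that $H$ divides $f$ in $R[[u]]$, and hence in the local ring. Since $E_i$ is irreducible, $\operatorname{ord}_{E_i}f\ge\mu_i$. This proves the claim.

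The same argument gives $\hat I(H)=H^0(\hat Y,\mathcal O_{\hat Y}(-\hat E))$, and (3) follows by flat base change.

Since $H\lesssim H_N$ and $|w|^{2N}\lesssim H_N$, every arc satisfies

$$\operatorname{ord}H_N(\gamma)=\min\{\operatorname{ord}H(\gamma),\,2N\operatorname{ord}\gamma\}.$$

The ideals $\hat I(H_N)$ therefore decrease, and their intersection is $\hat I(H)$. Chevalley's lemma [6] states that a decreasing sequence of ideals in a complete Noetherian local ring eventually lies in its intersection plus any given power of the maximal ideal. By (3),

$$\hat I(H_N)\subset(I(H)+\mathfrak m^j)\hat{\mathcal O}$$

for large $N$. Intersecting with $\mathcal O$ proves the lemma, by faithful flatness. **(End of Proof)**

(Proof of Theorem 3) *(a) implies (b).* If $H\asymp\sum_V|x^v|$, then $H_N\asymp\sum_V|x^v|+\sum_i x_i^{2N}$. Truncating $x$ at degree $2N$ changes the right side by $O(|w|^{2N+1})$, which preserves this relation.

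*(b) implies (a).* Let $x^{(N)}$ be the coordinates for $H_N$, and let $\Gamma_N$ be the corresponding diagram. Since

$$H_N\asymp H_{N+1}+\sum_i\big(x_i^{(N+1)}\big)^{2N},$$

the function $H_N$ is also non-degenerate in $x^{(N+1)}$. By Theorem 2, we can number the coordinates inductively so that its diagram in $x^{(N+1)}$ is again $\Gamma_N$. Then $H_{N+1}\lesssim H_N$ gives $\Gamma_{N+1}\subset\Gamma_N$.

Let $V$ be the set of minimal lattice points of $\bigcap_N\Gamma_N$. It is finite by Dickson's lemma. Let $f_1,\dots,f_h$ generate $I(H)$, and consider the system

$$H=\sum_{v\in V}b_v\,x^v,\qquad x^v=\sum_{i=1}^h b_{vi}f_i\quad(v\in V)\tag{4}$$

in the unknowns $x_i,b_v,b_{vi}\in\mathcal O$.

Fix $j$. For large $N$, every lattice point of $\Gamma_N$ of degree less than $j$ lies in the intersection, and $H\equiv H_N$ modulo $\mathfrak m^j$. Thus the first equation is solvable modulo $\mathfrak m^j$ with $x=x^{(N)}$. So are the others, because

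$$(x^{(N)})^v\in I(H_N)\subset I(H)+\mathfrak m^j$$

by Lemmas 1 and 2.

We now use the strong Artin approximation theorem for excellent Henselian local rings [2], [17]. It states that, for a finite polynomial system over $\mathcal O$, there is a $j$ such that every solution modulo $\mathfrak m^j$ agrees modulo $\mathfrak m^2$ with an exact solution in $\mathcal O$. Hence (4) has an exact solution in which $x$ is a system of coordinates. The equations give $H\asymp\sum_V|x^v|$, which is (a).

*(a) implies (c).* Take $\xi=\sum\alpha_ix_i\,\partial/\partial x_i$ with positive, rationally independent $\alpha_i$. Then $\xi H\in I_\Gamma=I(H)$.

*(c) implies (a).* By Poincaré's theorem, an analytic vector field with positive non-resonant eigenvalues is analytically linearizable [1]. So $\xi$ has the above form in some coordinates $x$. Let $Tx=(e^{-\alpha_i}x_i)_i$. Gronwall's inequality gives $H\circ T\lesssim H$, so $I(H)$ is invariant under $f\mapsto f\circ T$.

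On $\mathcal O/\mathfrak m^j$, the monomials are eigenvectors of this operator with distinct eigenvalues. Hence every monomial of $H$ lies in $I(H)+\mathfrak m^j$ for all $j$, and so in $I(H)$ by Krull's theorem. This applies to the vertex monomials, and Lemma 1 (iii) follows as before. **(End of Proof)**

### 4.2. Proposed Algorithm

Let $H$ be an admissible polynomial. This covers every machine with finitely many outcomes whose probabilities are polynomial in $w$ and positive at the true parameter, because its Kullback information is $\asymp\sum_\omega(p(\omega|w)-q(\omega))^2$.

We use two tests.

$(\mathsf A_N)$ There are polynomial coordinates $x$ of degree at most $2N$, and a set $V$ of exponents of degree at most $2N$, such that $H_N\asymp\sum_V|x^v|$.

$(\mathsf B_N)$ There are coordinates $x$, and a set $V$ of exponents of degree at most $N$, such that $H\asymp\sum_V|x^v|$, where $x$ has the following form. It consists of the first $d$ components of the implicit function $y(w)$, $y(0)=0$, defined by a square polynomial system $P(w,y)=0$. The system has at most $d+N$ equations, of degree at most $N$, with $P(0,0)=0$ and $\det\partial_yP(0,0)\ne0$.

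Each test is a first-order formula in the coefficients of $H$. In $(\mathsf B_N)$, the inequalities are required at all sufficiently small solutions $(w,y)$ of $P=0$. For real algebraic coefficients, Tarski's procedure decides both tests and supplies witnesses.

**Algorithm 1** *(Step 1) Set $N=1$.*

*(Step 2) If $(\mathsf A_N)$ is false, report that no non-degenerate coordinates exist.*

*(Step 3) If $(\mathsf B_N)$ is true, return $x$ and $V$. Otherwise, increase $N$ by one and go to (Step 2).*

**Theorem 4** *Algorithm 1 stops, and correctly decides whether $H$ is non-degenerate in some analytic coordinates. If $\deg H\le D$, it stops with $N\le N(d,D)$ for a computable function $N(d,D)$. Such coordinates exist if and only if the single test $(\mathsf A_{N(d,D)})$ is true.*

(Proof of Theorem 4) By Lemma 1, condition (b) of Theorem 3 says that all $(\mathsf A_N)$ are true. Here the vertices of a diagram of $H_N$ have degree at most $2N$, because $|w|^{2N}\lesssim H_N$.

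By the Artin–Mazur theorem [3, Section 8.4], any Nash coordinates have the form used in $(\mathsf B_N)$ for some $N$. Thus Theorem 3 for Nash germs shows, over every real closed field, that

$$\text{all }(\mathsf A_N)\text{ are true}\iff\text{some }(\mathsf B_N)\text{ is true}.\tag{5}$$

Hence the algorithm stops. Its answer is correct by Theorem 3 for analytic germs.

Now regard the coefficients of $H$ as constant symbols. Consider the axioms of real closed fields, the admissibility of $H$, and the sentences "$(\mathsf A_N)$ and not $(\mathsf B_N)$" for all $N$. By (5), this set of sentences has no model. By the compactness theorem, a finite subset has none. So there is an $N_0$ by which the algorithm stops for every admissible $H$ of degree at most $D$.

For given $d,D,N_0$, this last assertion is a first-order sentence. The least such $N_0$ is therefore computable, and we call it $N(d,D)$. Finally, $(\mathsf A_{N_0})$ implies $(\mathsf A_N)$ for $N\le N_0$, by Theorem 3 applied to $H_{N_0}$. If it is true, the algorithm must consequently stop in (Step 3). **(End of Proof)**

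The bound must grow at least exponentially with $d$. For $d\geq2$ and odd $D\ge3$, take

$$H=\sum_{i=1}^{d-2}(w_{i+1}-w_i^D)^2+(w_d^2-w_{d-1}^D)^2\asymp|s|^2+(w_d^2-w_1^j)^2,$$

where $s_i=w_{i+1}-w_i^D$ and $j=D^{d-1}$. As in Example 1, $(\mathsf A_j)$ is true although no non-degenerate coordinates exist. Thus $N(d,2D)>D^{d-1}$.

### 4.3. Machines with Finitely Many Outcomes

Let $d,M\ge1$, and let $W\subset\mathbb R^d$ be a closed ball. A machine with outcomes $0,1,\dots,M$ is a map

$$f(w)=(p(1|w),\dots,p(M|w))$$

into the open probability simplex. We assume that $f$ is non-constant and analytic near $W$. Let $\mathcal M(d,M)$ be the space of these maps with the $C^\infty$ topology, and put $e=M-d$.

If $q=p(\cdot|w_0)$, then $H\asymp|f(w)-f(w_0)|^2$ near $w_0$. Let $r$ be the rank of $df(w_0)$, which is the rank of the Fisher information matrix, and put

$$c=d-r,\qquad k=M-r=c+e.$$

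Choose an invertible $r\times r$ minor of $df(w_0)$. Let $s$ be the corresponding components of $f-f(w_0)$, and let $z$ be the $c$ components of $w-w_0$ outside the minor. Then $(s,z)$ are coordinates. Restricting the other $k$ components of $f-f(w_0)$ to $s=0$, we obtain a map $g(z)$ without constant or linear terms, and

$$H\asymp|s|^2+G(z),\qquad G=|g|^2.\tag{6}$$

We call (6) a *reduction*. It is our formalization of completing squares as in the application in [22]: the regular directions receive new variables, and the other parameters are kept.

We consider three properties at $w_0$.

(P1) $H$ is non-degenerate in the coordinates of some reduction.

(P2) $H$ is non-degenerate in some coordinates.

(P3) $\lambda(H)=\nu_x(H)$ in some coordinates $x$.

Each property implies the next.

**Lemma 3** *If $G\ne0$, then $H$ has non-degenerate coordinates if and only if $G$ does.*

(Proof of Lemma 3) The "if" part follows from Lemma 1. Conversely, let $H$ be non-degenerate in $u$. The vertices have even entries and the quadratic part of $H$ has rank $r$. After renumbering, we therefore have

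$$H\asymp|u'|^2+P(u''),\qquad u'\in\mathbb R^r,$$

where $P$ is a sum of monomials of degree at least four.

Comparing quadratic parts with (6), we see that $s=0$ is a graph $u'=\psi(u'')$, and $|s|\asymp|u'-\psi(u'')|$. Setting $u'=0$ in $|s|^2\lesssim H$ gives $|\psi|^2\lesssim P$. Hence $G\asymp|\psi|^2+P\asymp P$ on $s=0$, where $u''$ are coordinates. **(End of Proof)**

Let $Q:\mathbb R^c\to\mathbb R^k$ be the quadratic part of $g$. A *null line* is a real line through the origin on which $Q$ vanishes. It is *simple* if $dQ$ has rank $c-1$ at its non-zero points.

For a monomial, we write $[\,\cdot\,]\in\mathbb R^k$ for its coefficient in $g$. Two types of germs are exceptional.

(E2) $c=2$, and in some linear coordinates $(x,y)$ we have $[y^2]=[xy]=0$, while $[x^2]$ and $[y^3]$ are linearly dependent.

(E3) $c=3$, and in some linear coordinates $(x,y,t)$ we have $[t^2]=[xt]=0$, while $[x^2]$ and $[yt]$ are linearly dependent.

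**Lemma 4** *(i) If $c\le1$, or there is no null line, then (P1) holds.*

*(ii) If $c\ge2$ and the null lines are simple and linearly independent, then (P2) holds. In suitable coordinates,*

$$|g|\asymp\sum_{i<j}|y_iy_j|+\sum_i|y_i|^{\mu_i},\tag{7}$$

*where $3\le\mu_i\le\infty$ if the $i$-th axis is null, and $\mu_i=2$ otherwise. A term with $\mu_i=\infty$ is omitted.*

*(iii) If $c=2$, there is a non-simple null line, and (E2) fails, then $|g|\asymp x^2+|y|^3$ and (P2) holds.*

*(iv) (P3) holds if $c\le2$, if all null lines are simple, or if $c=3$ and (E3) fails.*

(Proof of Lemma 4) (i) A non-zero germ in one variable is comparable to a monomial. If there is no null line, then $|g|\asymp|z|^2$.

(ii) Make the null lines coordinate axes. Near a null axis $\mathbb R\mathbf e_i$, write

$$z=t(\mathbf e_i+u),\quad u\perp\mathbf e_i,\qquad g=t^2\tilde g(t,u).\tag{8}$$

Since the line is simple, $\partial_u\tilde g(0,0)$ has a left inverse $\Pi$. The equation $\Pi\tilde g=0$ defines $u=\phi_i(t)$ with $\phi_i(0)=0$. Substitute

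$$z=y+\sum_i y_i\phi_i(y_i),$$

where the sum runs over the null axes. This preserves $Q$, and in the new coordinates $\Pi\tilde g(t,0)=0$ along each null axis.

Hence $|\tilde g(t,u)|\asymp|u|+|\tilde g(t,0)|$, and so $|g|\asymp t^2|u|+|t|^{\mu_i}$ with $\mu_i\ge3$. This is (7) in a cone around the axis. Outside these cones, both sides of (7) are comparable to $|y|^2$.

(iii) Take the non-simple line as the $y$-axis. Then

$$g=[x^2]\,x^2+[y^3]\,y^3+o(x^2+|y|^3),$$

and the two coefficient vectors are independent.

(iv) For $c\le2$, use Theorem 1 and (2); the Newton value also increases by $r/2$ when $|s|^2$ is added. Let $c\ge3$. The weights $a_i=1/4$ give $\nu_z(G)\le c/4$. It suffices to show that $|g|^{-\sigma}$ is integrable for $1<\sigma<c/2$. As in the complex estimate by the tangent cone [13, Section 8], we blow up the origin.

Cover the directions by finitely many charts of the form (8). In each chart the integral is

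$$\int|t|^{c-1-2\sigma}\int|\tilde g(t,u)|^{-\sigma}\,du\,dt.$$

It is enough to bound the inner integral uniformly in $t$. This is clear away from the null lines. At a simple null line we use $\Pi\tilde g$ as the variable of integration, and $\sigma<c-1$ gives the bound.

It remains to treat a non-simple null line for $c=3$. Choose linear coordinates with $[t^2]=[xt]=0$, and put $(x,y)=t(u_1,u_2)$. The vectors $[yt]$ and $[x^2]$ are independent. Applying dual linear functionals to $\tilde g$ gives functions with

$$\tilde g_1(0,u)=u_2(1+O(|u|)),\qquad\tilde g_2(0,u_1,0)=u_1^2.$$

Replace $u_2$ by the variable $v=\tilde g_1$. Then $|v|+|\rho(t,u_1)|\lesssim|\tilde g|$, where $\rho$ is the restriction of $\tilde g_2$ to $v=0$ and $\rho(0,u_1)=u_1^2$.

Integration in $v$ leaves at most a constant times $|\rho|^{1-\sigma}$. Since $\partial_{u_1}^2\rho\ge1$ near the origin, the set $\{u_1;\ |\rho|\le\epsilon\}$ has length $O(\epsilon^{1/2})$ uniformly in $t$. As $\sigma-1<1/2$, the inner integral is bounded. **(End of Proof)**

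**Lemma 5** *(i) Suppose that $Q\ne0$ and that some null line, viewed in $\ker df(w_0)\subset\mathbb R^d$, lies in no coordinate hyperplane. Then (P1) fails.*

*(ii) If (E2) holds with $[x^2]\neq0$ and $[y^3]\ne0$, then (P2) fails.*

*(iii) If (E3) holds with $[x^2]\neq0$ and $[yt]\ne0$, then (P3) fails. It also fails if $k=1$, $c\ge3$, and $Q$ is indefinite of rank $c$.*

(Proof of Lemma 5) (i) The null lines are the lines $\mathbb Rb\subset\ker df$ with $d^2f(b,b)\in\operatorname{Im}df$. They do not depend on the reduction. In every reduction, the face polynomial $|Q|^2$ thus has a zero with no vanishing coordinate. So $G$ is degenerate in $z$, and $H$ is degenerate in $(s,z)$ by Lemma 1 (iii).

(ii) Give $x,y$ the weights $3,2$. For some $\beta\ne0$,

$$g=[x^2](x^2+\beta y^3)+(\text{terms of weight at least }7).$$

Suppose that $G$ is non-degenerate in $(u_1,u_2)$. Its lowest homogeneous part is a multiple of $x^4$, so the line $x=0$ must be tangent to a coordinate axis.

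After renumbering and scaling, $x=u_1+\cdots$ and $y=u_2+\cdots$, where the omitted terms have higher weight for the weights $3,2$ on $u_1,u_2$. Hence a multiple of $(u_1^2+\beta u_2^3)^2$ is a face polynomial, a contradiction. Lemma 3 finishes this case.

(iii) In both cases, some linear combination $h$ of the components of $g$ has a Hessian of rank $c$. In case (E3), any combination with non-zero coefficients of $x^2$ and $yt$ will do. We claim that, in all coordinates $u$,

$$\nu_u(H)\ge r/2+c/4.\tag{9}$$

Let $l_H(a)\ge1$. Since $s_i^2\lesssim H$ and $h^2\lesssim H$, Lemma 1 gives $l_{s_i}(a)\ge1/2$ and $l_h(a)\ge1/2$. Split $u=(u',u'')$ so that $\partial s/\partial u'(0)$ is invertible. Each variable in $u'$ occurs linearly in some $s_i$, so its weight is at least $1/2$.

Let $\bar h(u'')$ be the restriction of $h$ to $s=0$. The difference $\bar h-h$ lies in the ideal generated by $s$, so $l_{\bar h}(a)\ge1/2$. The Hessian determinant of $\bar h$ is non-zero. Hence there is a permutation $\tau$ such that every $u''_iu''_{\tau(i)}$ occurs in $\bar h$. Adding the resulting $c$ inequalities, we find that the weights of $u''$ sum to at least $c/4$. This proves (9).

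By (2), it remains to show that $\lambda(G)<c/4$. In the indefinite case, the Morse lemma gives regular zeros of $g$ arbitrarily near the origin. Thus $\lambda(G)\le1/2$.

In case (E3), after scaling,

$$Q=[x^2](x^2-yt)+[xy]\,xy+[y^2]\,y^2.$$

The set

$$\epsilon^3\le t\le2\epsilon^3,\qquad|x|\le\epsilon^4,\qquad|yt-x^2|\le\epsilon^9$$

has volume comparable to $\epsilon^{13}$. On it, $y=O(\epsilon^5)$ and $g=O(\epsilon^9)$. Therefore $\lambda(G)\le13/18<3/4$. **(End of Proof)**

### 4.4. Application to Generic Machines

**Theorem 5** *Associate with the three properties the inequalities*

$$\text{(P1): }4d\le3M+4,\qquad\text{(P2): }6d\le5M+7,\qquad\text{(P3): }7d\le6M+13.$$

*If an inequality holds, then every machine in an open dense subset of $\mathcal M(d,M)$ has the corresponding property at all $w_0\in W$. If it fails, then every machine in some non-empty open subset violates the property at an interior point.*

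(Proof of Theorem 5) The inequalities can be written as $d<\kappa_i$, where

$$\kappa_1=3e+5,\qquad\kappa_2=5e+8,\qquad\kappa_3=6e+14.$$

If $e\le-2$, then $d\ge3$ and all three fail.

*Sufficiency.* Let $e\ge-1$, and let $J$ be the space of 3-jets, without constant term, of maps $\mathbb R^d\to\mathbb R^M$. The jets of corank $c$ have codimension $c(c+e)$.

Fix the linear part, the minor, and the jets of the components $s$. The 3-jet of $g$ is then a surjective affine function of the remaining coefficients. So the codimension of a condition on $g$ is added to $c(c+e)$. For $c\ge2$ we obtain the following bounds, by counting equations and subtracting the number of parameters of the lines or the flag on which the condition depends.

| Condition | Equations | Parameters | Added codimension, at least |
|---|---|---|---|
| a null line | $k$ | $c-1$ | $e+1$ |
| two null lines | $2k$ | $2c-2$ | $2e+2$ |
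| a non-simple null line | $2k$ | $2c-3$ | $2e+3$ |
| (E2) | $2k+(k-1)$ | $1$ | $3e+4$ |
| (E3) | $2k+(k-1)$ | $3$ | $3e+5$ |

Here $k-1$ is the codimension of the dependent pairs of vectors in $\mathbb R^k$. Condition (E2) depends only on the $y$-axis, and (E3) only on the flag formed by the $t$-axis and the $(x,t)$-plane.

Define semialgebraic subsets of $J$, taking the union over all choices of the minor.

- $\Sigma_1$ consists of the jets with $c\ge2$ and a null line. Its codimension is at least $3e+5$.
- $\Sigma_2$ consists of the jets of type (E2); those with $c=3$ and either two null lines or a non-simple one; those with $c=4$ and a null line; and those with $c\ge5$. The respective codimensions are at least $5e+8$, $5e+11$, $5e+17$ and $5e+25$.
- $\Sigma_3$ consists of the jets of type (E3), and those with $c\ge4$ and a non-simple null line. The codimensions are at least $6e+14$ and $6e+19$.

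By Lemma 4, the $i$-th property holds whenever the jet is outside $\Sigma_i$. The closure $\overline{\Sigma}_i$ has codimension at least $\kappa_i$.

Let $U_i$ be the set of machines whose jets avoid $\overline\Sigma_i$ on $W$. It is open because $W$ is compact. The polynomial maps $P\in J$ for which a jet of $f+P$ meets $\overline\Sigma_i$ form a smooth image of $W\times\overline\Sigma_i$. If $d<\kappa_i$, this image has measure zero in $J$. Hence $U_i$ is dense.

*Necessity.* We construct singularities that survive perturbation. Assume that $W$ is centered at the origin. Let $J'$ be the space of 3-jets, without constant term, of maps $\mathbb R^c\to\mathbb R^k$. Take a submanifold $L\subset J'$ consisting of jets without linear part, and a point $g_0\in L$.

Suppose that the span of $T_{g_0}L$, the $\partial_jg_0$ and the $z_i\partial_jg_0$ has codimension at most $r=d-c$. Choose $\theta_1,\dots,\theta_r\in J'$ spanning a complement, and put

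$$f_0(s,z)=\Big(s,\ g_0(z)+\sum_is_i\theta_i(z)\Big).$$

After scaling and translating its values, $f_0$ is a machine.

For $f$ near $f_0$ and $w$ near $0$, form $g_{f,w}$ as in (6), using the first $r$ rows and columns of $df(w)$. Its linear part vanishes exactly when $df(w)$ has rank $r$. For $f=f_0$, the map

$$(w,T)\mapsto(\text{3-jet of }g_{f,w}\circ T),\qquad T\in GL_c(\mathbb R),$$

is transversal to $L$ at $(0,\mathrm{id})$, by the choice of the $\theta_i$. For every $f$ sufficiently near $f_0$, this map therefore meets $L$ near $g_0$.

We apply this construction in four cases. The first three have $e\ge-1$. Components of $g_0$ that are not displayed are zero.

1. Let $d\ge\kappa_1$ and $c=2$. Take $g_0=(xy)$, and define $L$ by $[y^2]=0$. Its codimension in $J'$ is $3k$. The fields $\partial_x,\partial_y,y\partial_x$ give $y,x,y^2$, which are independent modulo $T_{g_0}L$. The remaining codimension is at most $3k-3=3e+3\le d-2$. After a linear change of $w$, the null line lies in no coordinate hyperplane, and this persists under perturbation. Lemma 5 (i) applies.

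2. Let $d\ge\kappa_2$ and $c=2$. Take $g_0=(x^2-y^3)$, and define $L$ near $g_0$ by the equations of (E2). Its codimension is $5k-1$. The same three fields give non-zero multiples of $x,y^2,xy$, which are independent modulo $T_{g_0}L$. The remaining codimension is at most $5k-4=5e+6\le d-2$. Lemma 5 (ii) applies.

3. Let $d\ge\kappa_3$ and $c=3$, so that $k\ge2$. Take $g_0=(yt-x^2,\ xy)$, and define $L$ near $g_0$ by the equations of (E3). Its codimension is $6k-1$. The three partial derivatives of $g_0$ are independent linear maps. With subscripts denoting components, the functionals $[t^2]_1$, $[xt]_1$ and $[x^2]_2+[yt]_2$ vanish on $T_{g_0}L$. On $t\partial_yg_0$, $t\partial_xg_0$ and $x\partial_yg_0$ they take the independent values $(1,0,0)$, $(0,-2,1)$ and $(0,1,1)$. The remaining codimension is at most $6k-7=6e+11\le d-3$. Lemma 5 (iii) applies.

4. Let $e\le-2$. Take $c=1-e\ge3$, so that $k=1$, and let $g_0$ be an indefinite quadratic form of rank $c$. Let $L$ consist of all jets without linear part. The partial derivatives of $g_0$ span a complement of $L$. By Lemma 5 (iii), all three properties fail.

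These cases cover every failure of the inequalities. **(End of Proof)**

The proof also determines the possible stochastic complexities in the second range.

**Corollary 1** *Let $6d\le5M+7$. For every machine in an open dense subset of $\mathcal M(d,M)$, each local pair $(\lambda,m)$ is one of*

$$\Big(\frac{d-1}2+\frac1{2j},\,1\Big)\ \ (1\le j\le\infty),\qquad\Big(\frac d2-\frac c4,\,1\Big)\ \ (c=2,3,4),$$

$$\Big(\frac d2-\frac12,\,2\Big),\qquad\Big(\frac d2-\frac7{12},\,1\Big).$$

*In particular, the expansion (1) has $\lambda\ge d/2-1$ and $m\le2$.*

(Proof of Corollary 1) Take a machine in $U_2$, and apply Theorem 1 and (2) to the forms in Lemma 4.

Corank at most one gives the first family, and $G\asymp|z|^4$ gives the second. If $c=3$ and there is one null line, the diagonal meets the interior of the facet $v_1+v_2+v_3=4$ of the diagram of $G$. The pair again belongs to the second family.

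If $c=2$ and there is a simple null line, the diagonal meets the vertex $(2,2)$, which gives the third pair. Finally, $G\asymp x^4+y^6$ has the coefficient $5/12$, which gives the last pair. **(End of Proof)**

## 5. Discussion & Conclusion

First, we compare our results with the algorithm of [22]. By Lemma 3, a reduction never destroys the possibility of reaching a non-degenerate form. By Theorem 2, every successful procedure reaches the same diagram. For example, the diagram with vertex monomials $p_2^2$ and $a^2p_1^4$ found in [22] is the only non-degenerate diagram of that singularity.

Theorem 5 measures what more general changes of coordinates gain. When $d=M$, reductions suffice for generic machines up to $d=4$, non-degenerate coordinates exist up to $d=7$, and a suitable diagram gives the local coefficient up to $d=13$. The germs responsible for these bounds are familiar from the classification of singularities [7], [15]; what is shown here is that they are the first obstructions to the Newton diagram method.

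Second, we note the scope of the results. All three properties concern one parameter and a full neighborhood of it. A failure of (P3) at one true parameter does not exclude that another true parameter yields the global coefficient. A constraint $a_i\ge0$ can be incorporated by substituting $a_i=b_i^2$, with the corresponding change of the prior, and this may change the answer. Mixtures and neural networks have symmetries and are not generic, so Theorem 5 does not describe them. Theorems 2 and 3 apply to any analytic Kullback information, and Theorem 4 applies whenever it is comparable to a polynomial.

Last, we comment on computation. Algorithm 1 establishes decidability, but it relies on quantifier elimination and we do not claim that it is practical. We have shown that $N(d,D)$ is computable and grows at least exponentially in $d$. An explicit upper bound remains open.
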